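\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rext}{R_{\mathrm{ext}}}
\newcommand{\Rsw}{R_{\mathrm{sw}}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Optimal Social Learning of Equilibria Without Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much faster agents learn an equilibrium when they share their experiences, and whether they need to be alike to do so. A group of $K$ agents with $A$ actions plays an unknown anonymous game with bounded, possibly noisy or adversarial losses. Preferences may differ arbitrarily. After each period the agents disclose their mixed strategies, actions and outcomes, and each evaluates the reported outcomes by her own preferences. The first part of the paper concerns the minimax number of periods needed to bring the expected external regret per period, averaged over any $b$ agents, down to $\epsilon\le 1/32$. Up to a factor polylogarithmic in $A$, this number is $\epsilon^{-2}\bigl(1+A/(b+\epsilon K)\bigr)$. It is the same as for agents who do not interact at all, and for $b=K$ it is the same as for identical agents. For correlated equilibrium at a fixed accuracy, the minimax number of periods is $1+A/K$, again up to polylogarithmic factors. The second part proves the inequality behind the main result. It limits how well the action counts of independent agents can reveal who chose what, and it follows from an exact entropy identity.
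\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{n} agent who sees only her own payoffs must try every action before she can trust her choice. A social group tries many actions at once, so sharing experiences ought to bring it to equilibrium sooner. Gharehshiran, Hoiles and Krishnamurthy~\cite{GHK15} asked whether this is so for \emph{homophilic} groups, whose members have identical payoffs. They proposed an algorithm that pools regrets and reported a speedup in a three-agent simulation, but gave no rate.

The difficulty is that a neighbor's experience answers the wrong question. A commuter learns from a neighbor how long another route took \emph{without} her on it. Her regret depends on how long it would have taken \emph{with} her. In a general game, moving one agent can change every payoff completely. Identical agents can avoid the problem by using the same mixed strategy, which makes them interchangeable. Agents with different tastes cannot, because they want different things. Homophily therefore looks essential. We show that, for the average agent, it is not.

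\subsection{Main Ideas and Organization}

\subsubsection{The speed of social learning}
The first part of the paper (Sec.~\ref{sec:game} to Sec.~\ref{sec:main}) addresses two questions: By how much can sharing shorten equilibrium learning? How much of the gain is due to homophily?

Sec.~\ref{sec:game} introduces anonymous games, in which a loss depends on how many agents take each action but not on who they are. No continuity or potential structure is assumed. Agents announce their mixed strategies and report their outcomes, and each can evaluate a reported outcome by her own preferences. Sec.~\ref{sec:alg} gives the algorithm. Each agent weights a report by the probability, given the action counts, that she herself had taken the reported action. She then plays a logit response whose precision is uniformly random.

Sec.~\ref{sec:main} determines the minimax number of periods needed to reach expected external regret $\epsilon\le1/32$, the accuracy of a coarse correlated equilibrium. Up to factors polylogarithmic in $A$, it is as follows.

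\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & average agent & worst-off agent\\ \hline
a single agent & $\epsilon^{-2}A$ & $\epsilon^{-2}A$\\
homophilic group & $\epsilon^{-2}(1+A/K)$ & $\epsilon^{-2}(1+A/K)$\\
arbitrary preferences & $\epsilon^{-2}(1+A/K)$ & $\epsilon^{-2}\bigl(1+A/(1+\epsilon K)\bigr)$
\end{tabular}
\end{center}

\noindent The last row is the main result. Its lower bounds already hold when the agents do not affect one another, so strategic interaction costs only logarithmic factors. For correlated equilibrium, the known bounds for an isolated agent improve in the same way: one factor $A$ is replaced by the size-dependent factor in the table.

\subsubsection{Detection of individual actions from the census}
The second part (Sec.~\ref{sec:detect}) addresses the question: How well can one tell from the action counts alone what a given agent did? Reports help an agent exactly when she is hard to single out. Some agents can be singled out, and the usual variance bound for exponential weights can then gain nothing from sharing. We identify a weighted variance that is small on average for \emph{every} profile of strategies. The random precision makes regret depend on this weighted variance. All proofs are in the appendices.

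\subsection{Literature}

\subsubsection*{Learning equilibria from payoffs}
Regret minimization leads to correlated equilibrium~\cite{Aum87,HM00}. An isolated agent needs about $A/\epsilon^2$ periods for external regret $\epsilon$~\cite{ACFS02}. For swap regret she can use about $A^2/\epsilon^2$ periods~\cite{Ito20} or $A(\log A/\epsilon)^{O(1/\epsilon)}$ periods~\cite{DDFG24}. We use the reductions of~\cite{BM07} and~\cite{DDFG24,PR24} to pass from external to swap regret. Faster learning from side information has been obtained when payoffs are regular in a known kernel~\cite{SBKK19}, and when each agent knows her reward as a function of an observed aggregate~\cite{HMCJ26}. The work~\cite{KFH09} studies large anonymous games in which best replies converge. We make none of these assumptions. The effect of ignoring one's own impact on the crowd is familiar from minority games~\cite{CMZ00}.

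\subsubsection*{Sharing observations}
The factor $1+A/K$ is known for $K$ observations per period of one loss vector~\cite{SBCA14} and for cooperative bandits on a clique~\cite{CGMM16,BOM19}. Blanchard and Goyal~\cite{BG25} optimize worst-group regret when stochastic bandit learners have different action sets, and they leave game-theoretic interaction open. In all these models, the loss of an action does not depend on what the other agents currently do. Homophily in Bayesian social learning is studied in~\cite{AJ26}. We know of no earlier minimax rate for shared learning in general anonymous games.

\subsubsection*{Techniques}
Our estimator is a Rao--Blackwellized importance weight. Mixtures of logit rules~\cite{MT00} and of learning rates~\cite{KvE15} are known, but the property~\eqref{eq:mu} of the uniform mixture appears to be new. We control estimation errors with implicit exploration~\cite{Neu15} in logarithmic form~\cite{SAAC24}, and with threshold credits suggested by~\cite{ALNS17,LLWZ20}. The entropy identity is in the spirit of entropic Poisson approximation~\cite{KHJ05} and of the random-order proof of Bregman's theorem~\cite{Rad97}. Other consequences of hiding identities are studied in~\cite{HNW24}.

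\section{Learning Equilibria in Anonymous Games With Diverse Social Groups}
\label{sec:game}

Throughout, $\Lambda=1+\log_2A$, $x^+=\max\{x,0\}$, and $C$ denotes a universal constant that may change from line to line.

\subsection{Non-Cooperative Game Model}

The model has three elements.

\emph{1. Agents and actions:} There are agents $k\in[K]$ and actions $j\in[A]$, with $A\ge2$. In period $t$, agent $k$ takes action $a_t^k$. The \emph{census} is $N_t=\sum_k e_{a_t^k}$, where $e_j$ is the $j$th unit vector. The census without agent $k$ is $N_t^{-k}$.

\emph{2. Losses:} If agent $k$ takes action $j$ and the census, herself included, is $N$, she loses $\ell_t^k(j,N)\in[0,1]$. The agents do not know the table $\ell_t$.

\emph{3. Timing:} Let $\F_t$ be the history before period $t$. It determines mixed strategies $\sigma_t^1,\dots,\sigma_t^K$. Given $\F_t$, the actions $a_t^k\sim\sigma_t^k$ and the table $\ell_t$ are mutually independent.

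\begin{definition}
Any such process is an \emph{anonymous game}. It is \emph{fixed} if the tables are constant, or are drawn independently from one law in each period. It is \emph{homophilic} if $\ell_t^k$ does not depend on $k$.
\end{definition}

The conditional law of $\ell_t$ is otherwise arbitrary. It can represent noise, an adaptive adversary, or players outside the group. Fixed homophilic games include the symmetric games that motivate~\cite{GHK15}.

\begin{definition}[Shared feedback]
After period $t$, agent $k$ learns $N_t$, the strategies $\sigma_t^1,\dots,\sigma_t^K$, and the losses $\ell_t^k(j,N_t)$ of the actions $j$ with $N_t(j)>0$.
\end{definition}

For example, action $j$ may produce an outcome, such as a price and a delay, that depends on the census. Those who took $j$ report it, and agent $k$ applies her own preferences to it. In a homophilic game it is enough to report payoffs. Nothing is revealed about any census other than the one that occurred.

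\subsection{Correlated Equilibrium}

The mean loss of action $j$ for agent $k$ is
\[
\bar\ell_t^k(j)=\E\bigl[\ell_t^k(j,N_t^{-k}+e_j)\mid\F_t\bigr].
\]
Her external and swap regrets per period, after $T$ periods, are
\begin{align}
\Rext^k&=\frac1T\Bigl[\max_j\sum_{t\le T}\bigl(\ip{\sigma_t^k}{\bar\ell_t^k}-\bar\ell_t^k(j)\bigr)\Bigr]^+,\\
\Rsw^k&=\frac1T\max_{\phi:[A]\to[A]}\sum_{t\le T}\sum_i\sigma_t^k(i)\bigl(\bar\ell_t^k(i)-\bar\ell_t^k(\phi(i))\bigr).
\end{align}
Note that $\Rext^k\le\Rsw^k$.

\begin{definition}
The \emph{global behavior} is $\zeta_T=\frac1T\sum_{t\le T}\sigma_t^1\otimes\dots\otimes\sigma_t^K$. In a fixed game, it is a \emph{coarse correlated $\epsilon$-equilibrium} if $\Rext^k\le\epsilon$ for all $k$, and a \emph{correlated $\epsilon$-equilibrium} if $\Rsw^k\le\epsilon$ for all $k$.
\end{definition}

In a fixed game both regrets are convex functions of $\zeta_T$. A bound on every agent's expected regret therefore makes $\E\zeta_T$ an equilibrium of the same accuracy.

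\section{Collaborative Decision Making With Unequal Preferences}
\label{sec:alg}

This section presents the algorithm. The indices $t$ and $k$ are dropped where possible.

\subsection{Agents' Beliefs}

From the announced strategies, agent $k$ computes the probability that an observer of the census would assign to her having taken action $j$. She uses it to weight the report on $j$:
\begin{equation}
\label{eq:est}
\pi^k(j)=\Prob(a^k=j\mid N,\F_t),\qquad z^k(j)=\frac{\pi^k(j)}{\sigma^k(j)}\,\ell^k(j,N).
\end{equation}
Her own strategy will always have full support. If $N(j)=0$, then $\pi^k(j)=0$ and we set $z^k(j)=0$. Thus $z^k$ is observable. Since the table is conditionally independent of the actions,
\begin{equation}
\label{eq:unbiased}
\E[z^k(j)\mid\F_t]=\frac{\E[\one\{a^k=j\}\ell^k(j,N)\mid\F_t]}{\sigma^k(j)}=\bar\ell^k(j),
\qquad \ip{\sigma^k}{z^k}\le1 .
\end{equation}

\subsection{Logit Response With Random Precision}

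Let $I=[1/A,\,1+1/A]$. For a score vector $x\in\mathbb R^A$, define
\begin{equation}
\label{eq:logit}
q_j(w)=\frac{e^{-wx(j)}}{\sum_ie^{-wx(i)}},\qquad
p(j)=\int_Iq_j(w)\,dw,\qquad
\mu(j)=\frac1{p(j)}\int_Iw\,q_j(w)\,dw .
\end{equation}
So $p$ is a logit response with precision uniform on $I$, and $\mu(j)$ is the mean precision given that $j$ is chosen. Let $\mathcal N$ be the set of integer powers of two in $[1/A,2]$. Algorithm~\ref{alg:learner} updates the scores.

\begin{algorithm}[!ht]
\caption{Random-Precision Learner}
\label{alg:learner}
\textbf{Initialization of epoch $e=0,1,\dots$:} Set $x=0$ and $\eta=2^{-e}\sqrt\Lambda$. No credits have been paid.

\textbf{Step 1:} Output $p$ from~\eqref{eq:logit} and receive an input $z\in[0,\infty)^A$.

\textbf{Step 2:} Let $\nu_j$ be the least element of $\mathcal N$ with $\nu_j\ge\mu(j)$, and put
\[
y(j)=\frac{\ln\bigl(1+8\Lambda\nu_j\eta z(j)\bigr)}{8\Lambda\nu_j}.
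\]
\textbf{Step 3:} For each $j$ and each $\nu\in\mathcal N$ with $\nu\ge\mu(j)$, pay action $j$ the credit $1/(4\nu)$, unless this pair $(j,\nu)$ was already paid in this epoch. Let $\beta(j)$ be the total now paid to $j$. Replace $x$ by $x+y-\beta$.

\textbf{Recursion:} Put $v=\sum_jp(j)\mu(j)z(j)^2$. If the sum of the values $v$ in this epoch exceeds $4^e$, start epoch $e+1$. Go to Step 1.
\end{algorithm}

For a distribution $p$, define the \emph{tail weight} of action $j$ by
\[
m_j(p)=\sum_i\min\{p(i),p(j)\}\le1 .
\]

\begin{lemma}
\label{lem:learner}
Algorithm~\ref{alg:learner} always satisfies
\begin{equation}
\label{eq:mu}
\mu(j)\le12\,m_j(p)+4/A .
\end{equation}
Suppose that it is run for $n$ steps on random inputs with $\ip{p_s}{z_s}\le1$. Let $\bar z_s$ be the conditional mean of $z_s$ given the history before step $s$, assumed finite. Then
\begin{equation}
\label{eq:learner}
\E\Bigl[\max_j\sum_{s\le n}\bigl(\ip{p_s}{z_s}-\bar z_s(j)\bigr)\Bigr]^+\le64\Lambda^{3/2}\Bigl(1+\E\sum_{s\le n}v_s\Bigr)^{1/2}.
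\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:learner}.
\end{IEEEproof}

\subsection{Social Decision Protocol}

Fix an exploration rate $\delta\in[0,1)$. Each agent keeps one or more copies of Algorithm~\ref{alg:learner}. Copy $h$ has output $p_h$ and weight $\alpha_h$, where $\sum_h\alpha_h=1-\delta$. In every period she does the following.

\begin{enumerate}
\item[] \textbf{Step 1:} She draws an action from $\sigma=(\delta/A)\one+\sum_h\alpha_hp_h$.
\item[] \textbf{Step 2:} She shares her strategy, action and outcome, and computes $z$ from~\eqref{eq:est}.
\item[] \textbf{Step 3:} She passes $\alpha_hz$ to copy $h$.
\end{enumerate}

The protocol has three modes.

\emph{External mode.} There is one copy.

\emph{Swap mode}~\cite{BM07}. There are $A$ copies, and $\alpha_h=(1-\delta)r(h)$. Here $r$ is the stationary distribution of the positive stochastic matrix with rows $p_1,\dots,p_A$.

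\emph{Tree mode}~\cite{DDFG24,PR24}. There are $d$ copies of equal weight, and integer parameters $n$ and $M$. Copy $h$ makes one step per block of $n_h=nM^{h-1}$ periods, with the block average of $\alpha_hz$ as input. It is restarted from epoch $0$ after every $M$ steps. The horizon is $n_{d+1}=nM^d$.

\subsection{Discussion and Intuition}

\paragraph{Reports must be corrected} Take two agents and two actions. An agent alone on action $1$ loses $0$, an agent alone on action $2$ loses $1/2$, and agents who meet lose $1$. If they are apart, the agent on action $2$ hears of a smaller loss, yet moving would hurt her. Plain averaging of reports is thus biased even under homophily.

\paragraph{Why the precision is random} The usual analysis of a logit rule with one precision charges $\sum_j\sigma(j)z(j)^2$ per period. Let $A=2K$. Suppose agent $k$ plays action $k$ with probability $1-s$ and spreads the remaining mass evenly over the last $K$ actions. When $s$ is small and she deviates, the vacancy at action $k$ identifies her with probability close to one. With unit losses, the expected charge then tends to $K+1$ as $s\to0$, which is its value without sharing. By~\eqref{eq:mu}, the random precision discounts each term by roughly its tail weight. For the deviations in this example, that weight is of order $s$.

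\paragraph{Communication and computation} An agent broadcasts $A$ probabilities, an action and an outcome. The posterior $\pi^k(j)$ is a ratio of permanents. It can be replaced by the empirical frequency in $A$ independent draws of the action profile given $N$. This preserves~\eqref{eq:unbiased} and adds at most $1$ to the quantity~\eqref{eq:V} below. Such draws are weighted perfect matchings, which can be sampled approximately in polynomial time~\cite{JSV04}. Our theorems count periods and not running time.

\section{Emergence of Equilibrium Behavior}
\label{sec:main}

\subsection{Guarantees of the Protocol}

For $1\le b\le K$ and $\delta\ge0$, put
\[
\kappa(b,\delta)=1+\frac{A}{b+\delta K}.
\]

\begin{theorem}
\label{thm:upper}
Let all agents follow the protocol, in the same mode and with the same $\delta$, in any anonymous game with shared feedback.

(i) In external mode, for every $T$ and every set $B$ of $b$ agents,
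\[
\frac1b\sum_{k\in B}\E\Rext^k\le\delta+C\Lambda^3\sqrt{\frac{\kappa(b,\delta)}{T}} .
\]

(ii) In swap mode, for every $T$ and every set $B$ of $b$ agents,
\[
\frac1b\sum_{k\in B}\E\Rsw^k\le\delta+C\Lambda^3\sqrt{\frac{A\,\kappa(b,\delta)}{T}} .
\]

(iii) For every $\epsilon\in(0,1)$, the parameters of the tree mode can be chosen so that its horizon is at most $(1+A/K)(\Lambda/\epsilon)^{C/\epsilon}$ and $\E\Rsw^k\le\epsilon$ for every agent $k$.

If $\delta=0$, then (i) and (ii) remain true when the agents outside $B$ use arbitrary strategies, provided that they report truthfully.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

With $\delta=0$, the external and swap modes have no parameters. In external mode, the $b$th largest expected regret is then at most $C\Lambda^3\sqrt{(1+A/b)/T}$, for all $b$ and $T$ at once. Taking $b=1$ shows that every agent keeps the rate she could have alone, up to logarithms. Taking $b=A$ shows that, however large the group, all but fewer than $A$ agents attain the full-information rate, up to logarithms.

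\begin{remark}
The regrets can also be defined with realized actions and losses. By the Hoeffding--Azuma maximal inequality over $A$ or $A^A$ deviations, their expectations then change by $O(\sqrt{\Lambda/T})$ and $O(\sqrt{A\Lambda/T})$, respectively. Hence (i) and (ii) also hold for the empirical frequency of play. Part (iii) concerns $\zeta_T$ only.
\end{remark}

\subsection{Minimax Learning Time and the Value of Homophily}

Let $T^*(b,\epsilon)$ be the least horizon at which some protocol with shared feedback guarantees
\begin{equation}
\label{eq:goal}
\frac1b\sum_{k\in B}\E\Rext^k\le\epsilon\qquad\text{for every set $B$ of $b$ agents}
\end{equation}
in every anonymous game. Protocols may pool all observations and use common randomness. Define $T^*_{\mathrm{hom}}(b,\epsilon)$ in the same way for homophilic games.

\begin{theorem}
\label{thm:minimax}
For all $A\ge2$, $1\le b\le K$ and $0<\epsilon\le1/32$,
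\begin{align}
\frac{1}{C\epsilon^2}\Bigl(1+\frac{A}{b+\epsilon K}\Bigr)&\le T^*(b,\epsilon)\le\frac{C\Lambda^6}{\epsilon^2}\Bigl(1+\frac{A}{b+\epsilon K}\Bigr),\label{eq:minimax}\\
\frac{1}{C\epsilon^2}\Bigl(1+\frac AK\Bigr)&\le T^*_{\mathrm{hom}}(b,\epsilon)\le\frac{C\Lambda^6}{\epsilon^2}\Bigl(1+\frac AK\Bigr).\label{eq:hom}
\end{align}
All upper bounds are attained by the external mode with $\delta=\epsilon/2$. The lower bounds hold already for fixed games with noisy losses that do not depend on the census.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Up to logarithmic factors, then, homophily is worth nothing to the average agent ($b=K$). To the worst-off agent ($b=1$) it is worth at most a factor $1/\epsilon$, and it is worth that much when $1/\epsilon\le K\le A$. The term $b+\epsilon K$ counts the explorers available per period to $b$ agents with a common interest. They can explore themselves, and each of the others can spare a fraction $\epsilon$ of her time.

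Since $\Rsw^k\ge\Rext^k$, the lower bounds also apply to correlated equilibrium. With Theorem~\ref{thm:upper}(iii), this gives the following.

\begin{corollary}
Fix $\epsilon\in(0,1/32]$. The minimax number of periods needed to achieve $\E\Rsw^k\le\epsilon$ for all $k$ is $1+A/K$, up to a factor $\Lambda^{O(1)}$ whose exponent depends on $\epsilon$.
\end{corollary}

\subsection{Groups on a Network}

\begin{corollary}
Suppose that messages cross one edge per period on a connected graph of diameter $\Delta\ge1$, with no limit on their size. Then the guarantees that Theorem~\ref{thm:upper} gives at horizon $T$ can be achieved at horizon $\Delta T$.
\end{corollary}
\begin{IEEEproof}
The reports of period $t$ reach everyone before period $t+\Delta$. Following~\cite{WO02}, run a separate instance of the protocol on each residue class modulo $\Delta$. Each instance faces an anonymous game with shared feedback. Each regret is at most the average of the $\Delta$ separate regrets.
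\end{IEEEproof}

\section{Detection of Individual Actions From the Census}
\label{sec:detect}

We now consider a single period. Actions $a^k\sim\sigma^k$ are independent, $N$ is their census, and $\pi^k(j)=\Prob(a^k=j\mid N)$. For an agent whose strategy has full support, define her \emph{exposure}
\begin{equation}
\label{eq:V}
V^k=\sum_jm_j(\sigma^k)\,\frac{\E[\pi^k(j)^2]}{\sigma^k(j)} .
\end{equation}
The ratio in~\eqref{eq:V} equals $\E[\pi^k(j)\mid a^k=j]\le1$. It is the chance that an observer who samples from the posterior guesses her action, given that it is $j$. A lone agent who plays uniformly has exposure $A$.

\subsection{Census Inequalities}

\begin{theorem}
\label{thm:census}
(i) Let $B$ be a set of at most $A$ agents whose strategies have full support. Whatever the strategies of the others,
\[
\sum_{k\in B}V^k\le225\,A\Lambda^3 .
\]
(ii) If $\sigma^l(j)\ge\delta/A>0$ for all $l$ and $j$, then $V^k\le1+A/(\delta K)$ for every $k$.
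\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:census}.
\end{IEEEproof}

Part (i) is the central fact. Up to logarithms, $A$ agents with arbitrary strategies have no more exposure in total than one agent can have alone. Part (ii) is more elementary, and it is all that Theorem~\ref{thm:upper}(iii) requires.

\subsection{An Entropy Identity}

Let $b$ agents draw independently from full-support distributions $\tau^1,\dots,\tau^b$. For $S\subseteq[b]$, let $N^S$ be the census of $S$, with mean $\lambda^S=\sum_{k\in S}\tau^k$. For $k\in S$, put
\[
\pi_S^k(j)=\Prob(a^k=j\mid N^S),\qquad\rho_S^k(j)=\frac{N^S(j)\,\tau^k(j)}{\lambda^S(j)} .
\]
The array $\rho_S$ is the naive guess, which divides each count among the agents in proportion to their prior probabilities. Its discrepancy from the true posterior is
\[
G(S)=\E\sum_{k\in S}\sum_j\pi_S^k(j)\ln\frac{\pi_S^k(j)}{\rho_S^k(j)} .
\]
Let $D(S)\ge0$ be the relative entropy of the law of $N^S$ with respect to independent Poisson variables with means $\lambda^S(j)$. Thus $D(\emptyset)=0$. We use the convention $0\ln0=0$.

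\begin{lemma}
\label{lem:identity}
For every nonempty $S$,
\begin{equation}
\label{eq:identity}
G(S)+\sum_{k\in S}\bigl[D(S)-D(S\setminus\{k\})\bigr]
=\sum_{k\in S}\sum_j\Bigl[\tau^k(j)+\bigl(\lambda^S(j)-\tau^k(j)\bigr)\ln\Bigl(1-\frac{\tau^k(j)}{\lambda^S(j)}\Bigr)\Bigr].
\end{equation}
\end{lemma}

The right side involves no expectations, and it is small when all the probabilities are small. The terms in $D$ telescope when $S$ is averaged over subsets. This gives the following.

\begin{lemma}
\label{lem:flat}
If $b\le A$ and $\tau^k(j)\le c$ for all $k$ and $j$, then
\[
\sum_{k\le b}\sum_j\E\bigl[\pi_{[b]}^k(j)^2\bigr]\le14\,cA\Lambda .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:census}. For an illustration, let each of at most $A$ agents spread her choice almost uniformly over her own set of $n$ actions. However these sets overlap, a posterior sample correctly places only $O(A\Lambda/n)$ agents in expectation.

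\section{Summary}

For anonymous games with shared feedback, we determined the minimax time to learn a coarse correlated equilibrium, up to logarithmic factors, for all group sizes, numbers of actions and accuracies $\epsilon\le1/32$. The average agent in a diverse group learns as fast as in a group of identical, non-interacting agents. Homophily matters only for how evenly the gain is spread. For correlated equilibrium we obtained corresponding upper bounds, which are optimal up to logarithmic factors at fixed accuracy. We did not determine the optimal dependence on $\epsilon$ in that case, or the best power of $\Lambda$. All guarantees are in expectation and assume truthful reports.

\appendices

\section{Proofs for Sec.~\ref{sec:detect}}
\label{app:census}

\subsection{Proof of Lemma~\ref{lem:identity}}

Write $N_j$, $\lambda_j$ and $\tau_{kj}$ for $N^S(j)$, $\lambda^S(j)$ and $\tau^k(j)$, and let $H$ denote entropy. By independence, the mutual information between $a^k$ and $N^S$ is
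\[
J_k=H(N^S)-H(N^{S\setminus\{k\}}).
\]
It also equals $\E\sum_j\pi_S^k(j)\ln(\pi_S^k(j)/\tau_{kj})$. Since $\sum_{k\in S}\pi_S^k(j)=N_j$,
\begin{equation}
\label{eq:G}
G(S)=\sum_{k\in S}J_k-\sum_j\E[N_j\ln N_j]+\sum_j\lambda_j\ln\lambda_j .
\end{equation}
Next, $D(S)=-H(N^S)+\sum_j(\lambda_j-\lambda_j\ln\lambda_j+\E\ln N_j!)$. Therefore
\[
D(S)-D(S\setminus\{k\})=-J_k+\sum_j\Bigl[\tau_{kj}-\lambda_j\ln\lambda_j+(\lambda_j-\tau_{kj})\ln(\lambda_j-\tau_{kj})+\E[\one\{a^k=j\}\ln N_j]\Bigr].
\]
Sum over $k\in S$ and add~\eqref{eq:G}. The terms $J_k$ cancel, and so do the terms $\E[N_j\ln N_j]$. Writing $\lambda_j\ln\lambda_j=\sum_k\tau_{kj}\ln\lambda_j$ in~\eqref{eq:G} gives~\eqref{eq:identity}. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Since $\ln(1-u)\le-u$, the right side of~\eqref{eq:identity} is at most
\begin{equation}
\label{eq:cA}
\sum_j\sum_{k\in S}\frac{\tau_{kj}^2}{\lambda_j}\le cA .
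\end{equation}
The arrays $\pi_S$ and $\rho_S$ both have total mass $|S|$, and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Hence
\begin{equation}
\label{eq:hell}
G(S)\ge\E\sum_{k\in S}\sum_j\Bigl(\sqrt{\pi_S^k(j)}-\sqrt{\rho_S^k(j)}\Bigr)^2\ge0 .
\end{equation}
Let $G_s$ and $D_s$ be the averages of $G$ and $D$ over the subsets of size $s$. Averaging~\eqref{eq:identity} gives $G_s+s(D_s-D_{s-1})\le cA$. Divide by $s$ and sum. Using $D_0=0$, $D_b\ge0$ and $\sum_{s\le b}1/s\le\Lambda$, we get
\[
\sum_{s=1}^b\frac{G_s}{s}\le cA\Lambda .
\]
Since $\sum_{b/2\le s\le b}1/s\ge1/2$, some $s\ge b/2$ has $G_s\le2cA\Lambda$. Fix this $s$.

For $0\le x\le1$ and $y\ge0$ we have $x^2\le2xy+2(\sqrt x-\sqrt y)^2$. Also,
\[
\E[\pi_S^k(j)\rho_S^k(j)]=\frac{\tau_{kj}}{\lambda_j}\,\E[\one\{a^k=j\}N_j]\le\frac{\tau_{kj}^2}{\lambda_j}+\tau_{kj}^2 .
\]
With~\eqref{eq:cA} and~\eqref{eq:hell}, every $S$ of size $s$ therefore satisfies
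\[
\sum_{k\in S}\sum_j\E[\pi_S^k(j)^2]\le2cA+2cs+2G(S).
\]
The full census is $N^S$ plus a term independent of the actions in $S$. So $\pi^k_{[b]}=\E[\pi_S^k\mid N^{[b]}]$ for $k\in S$, and Jensen's inequality lets us replace $\pi_S^k$ by $\pi_{[b]}^k$ on the left. Averaging over $S$ yields
\[
\frac sb\sum_{k\le b}\sum_j\E[\pi_{[b]}^k(j)^2]\le2cA+2cs+4cA\Lambda .
\]
The sum is thus at most $4cA+2cb+8cA\Lambda\le14cA\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:census}(i)}

If $\sigma^k(j)<A^{-2}$, then $m_j(\sigma^k)\le1/A$. Such pairs $(k,j)$ contribute at most $|B|\le A$ in total.

Assign every other pair a class $(s,n)$, where $s$ and $n$ are the integer powers of two with
\[
s\le\sigma^k(j)<2s,\qquad ns\le M_k<2ns,\qquad M_k:=\sum_i\min\{\sigma^k(i),s\}.
\]
Here $A^{-2}/2<s\le1$ and $1\le n\le A$, so there are at most $2\Lambda^2$ classes. Fix one, and let $B'\subseteq B$ be the set of agents who occur in it.

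For $k\in B'$, put $\tau^k(i)=\min\{\sigma^k(i),s\}/M_k\le1/n$. Generate her action in two stages. With probability $M_k$ she is \emph{active} and draws from $\tau^k$. Otherwise she draws from the normalized remainder $\sigma^k-M_k\tau^k$. Do this independently across agents, and let $S\subseteq B'$ be the set of active agents. For a pair $(k,j)$ in the class, define
\[
g=\frac1s\,\one\{k\in S\}\,\pi_S^k(j),
\]
where $\pi_S^k$ is computed from the laws $\tau^l$, $l\in S$.

Given $S$, the actions inside and outside $S$ are independent. Moreover, $\Prob(k\in S,\,a^k=j)=s$. So for every function $f$,
\[
\E[g\,f(N)]=\frac1s\,\E[\one\{k\in S,\,a^k=j\}f(N)]=\E f(N^{-k}+e_j)=\E\Bigl[\frac{\pi^k(j)}{\sigma^k(j)}f(N)\Bigr].
\]
Thus $\E[g\mid N]=\pi^k(j)/\sigma^k(j)$. Since $m_j(\sigma^k)\le2M_k\le4ns$ and $\sigma^k(j)\le2s$, Jensen's inequality gives
\[
m_j(\sigma^k)\frac{\E[\pi^k(j)^2]}{\sigma^k(j)}\le8ns^2\,\E g^2=8n\,\E\bigl[\one\{k\in S\}\pi_S^k(j)^2\bigr].
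\]
Sum over the class and apply Lemma~\ref{lem:flat} conditionally on $S$, with $c=1/n$. The class contributes at most $112A\Lambda$. The total is at most $224A\Lambda^3+A\le225A\Lambda^3$. \qed

\subsection{Proof of Theorem~\ref{thm:census}(ii)}

Fix $k$ and $j$, and write $\sigma=\sigma^k$. Each other agent can be viewed as choosing uniformly with probability $\delta$, and from a remainder law otherwise. Condition on the set of these uniform choosers, and let $u_1,\dots,u_d$ be their actions. If $N'$ is the census of them and agent $k$, the posterior probability of $a^k=j$ is
\[
\pi'=\frac{\sigma(j)N'(j)}{\sum_i\sigma(i)N'(i)} .
\]
As before, $\pi^k(j)=\E[\pi'\mid N]$. Hence $\E[\pi^k(j)^2]\le\E[\pi'^2]=\sigma(j)\,\E[\pi'\mid a^k=j]$.

Let $X_l=\min\{\sigma(u_l),\sigma(j)\}/\sigma(j)$. These variables are i.i.d.\ in $(0,1]$ with mean $\theta=m_j(\sigma)/(A\sigma(j))$. Extend them to an infinite i.i.d.\ sequence with partial sums $Y_r$. By symmetry,
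\[
1=(r+1)\,\E\frac{X_{r+1}}{Y_{r+1}}\ge(r+1)\,\theta\,\E\frac1{1+Y_r}\qquad(r\ge0).
\]
When $a^k=j$, we have $\pi'\le(1+\sum_l\one\{u_l=j\})/(1+Y_d)$. Therefore
\[
\E[\pi'\mid a^k=j,\,d]\le\E\frac1{1+Y_d}+\frac dA\,\E\frac1{2+Y_{d-1}}\le\frac1\theta\Bigl(\frac1{d+1}+\frac1A\Bigr),
\]
where the term with $Y_{d-1}$ is absent if $d=0$. The number $d$ is binomial with parameters $K-1$ and $\delta$, so $\E[1/(d+1)]\le1/(\delta K)$. The $j$th term of~\eqref{eq:V} is thus at most $\sigma(j)(1+A/(\delta K))$. Sum over $j$. \qed

\section{Proof of Lemma~\ref{lem:learner}}
\label{app:learner}

\subsubsection*{Step 1 (Mean precision)}
All the distributions $q(w)$, $w>0$, order the actions in the same way. Hence $m_j(p)=\int_Im_j(q(w))\,dw$.

The integrand is nonincreasing in $w$. Indeed, its reciprocal is $1+P(w)/Q(w)$, where
\[
P(w)=\sum_i\bigl(e^{w(x(j)-x(i))}-1\bigr)^+,\qquad Q(w)=\sum_i\min\bigl\{1,e^{w(x(j)-x(i))}\bigr\},
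\]
and $P$ is nondecreasing while $Q$ is nonincreasing. For $w\in I$ with $w\ge4/A$, integrating over $[1/A,w/2]$ gives
\begin{equation}
\label{eq:tail1}
m_j(p)\ge\frac w4\,m_j(q(w/2)).
\end{equation}
Write $q=q(w/2)$ and $Z=\sum_iq_i^2$, so that $q_j(w)=q_j^2/Z$. By Jensen's inequality with weights $q_i$,
\begin{equation}
\label{eq:tail2}
m_j(q)\ge\sum_iq_i\frac{q_j}{q_i+q_j}\ge\frac{q_j}{Z+q_j}=\frac{q_j(w)}{q_j(w)+q_j(w/2)} .
\end{equation}
Together, \eqref{eq:tail1} and~\eqref{eq:tail2} give $w\,q_j(w)\le4m_j(p)\bigl(q_j(w)+q_j(w/2)\bigr)$. The integral of the right side over these $w$ is at most $12m_j(p)p(j)$. The range $w<4/A$ contributes at most $4p(j)/A$ to $\int_Iw\,q_j(w)\,dw$. This proves~\eqref{eq:mu}.

\subsubsection*{Step 2 (One update)}
Define
\[
\Psi(x)=-\int_I\frac1w\ln\sum_ie^{-wx(i)}\,dw .
\]
Then $\Psi(x)\le\min_jx(j)$ and $\Psi(0)=-\ln A\,\ln(A+1)\ge-\Lambda^2$.

We use the classical fact that a log-concave probability density on $[0,\infty)$ with mean $\mu$ has $r$th moment at most $r!\,\mu^r$~\cite{BMP63}. It applies to the density $q_j(w)/p(j)$ on $I$, because $\ln q_j(w)$ is concave in $w$. The credits satisfy $\beta(j)\le1/(2\nu_j)\le1/(2\mu(j))$. Expanding the exponential,
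\[
\int_Iq_j(w)\frac{e^{w\beta(j)}-1}{w}\,dw\le p(j)\beta(j)\sum_{r\ge0}\bigl(\beta(j)\mu(j)\bigr)^r\le2p(j)\beta(j).
\]
For $y,\beta\ge0$ we have $e^{-wy+w\beta}\le1-wy+w^2y^2/2+(e^{w\beta}-1)$. With $-\ln u\ge1-u$, this yields
\[
\Psi(x+y-\beta)-\Psi(x)\ge\ip py-\frac12\sum_jp(j)\mu(j)y(j)^2-2\ip p\beta .
\]
Since $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$, and $\nu_j\le2\mu(j)$,
\[
\eta z(j)-8\Lambda\mu(j)\eta^2z(j)^2\le y(j)\le\eta z(j).
\]
Consequently,
\begin{equation}
\label{eq:onestep}
\Psi(x+y-\beta)-\Psi(x)\ge\eta\ip pz-9\Lambda\eta^2v-2\ip p\beta .
\end{equation}

\subsubsection*{Step 3 (Cost of the credits)}
Fix an epoch and $\nu\in\mathcal N$. At a given step, let $\Gamma$ be the set of actions not yet paid at level $\nu$. The actions paid now are $F=\{j\in\Gamma:\mu(j)\le\nu\}$. Suppose that $F$ is nonempty.

If $x(j)\le x(i)$, then $q_j(w)/q_i(w)$ is nondecreasing in $w$, so $\mu(j)\ge\mu(i)$. Hence $F$ consists of the actions of $\Gamma$ with the largest scores, and $\sum_{j\in F}q_j(w)\le|F|/|\Gamma|$ for every $w\in I$. For $j\in F$, Markov's inequality gives $p(j)\le2\int_{I\cap[0,2\nu]}q_j(w)\,dw$. Therefore
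\[
\frac1{4\nu}\sum_{j\in F}p(j)\le\frac{|F|}{|\Gamma|}.
\]
The set $F$ is then removed from $\Gamma$, so over the epoch these ratios sum to at most $\sum_{i\le A}1/i\le\Lambda$. As $|\mathcal N|\le2\Lambda$, the sum of $\ip p\beta$ over the epoch is at most $2\Lambda^2$.

\subsubsection*{Step 4 (Estimation error)}
Condition on the history at the start of epoch $e$. Let $W_{j\nu}$ be the running sum of $y(j)-\eta\bar z(j)$ over the steps of the epoch at which $\nu_j=\nu$. At such a step, the conditional mean of $e^{8\Lambda\nu y(j)}$ is $1+8\Lambda\nu\eta\bar z(j)\le e^{8\Lambda\nu\eta\bar z(j)}$. So $e^{8\Lambda\nu W_{j\nu}}$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives
\[
\Prob\Bigl(\sup W_{j\nu}>\frac1{4\nu}+u\Bigr)\le e^{-2\Lambda-8\Lambda\nu u}\qquad(u\ge0).
\]
Put $\xi_e=\sum_{j,\nu}(\sup W_{j\nu}-1/(4\nu))^+$. Since $\sum_{\nu\in\mathcal N}1/\nu\le2A$ and $e^{-2\Lambda}\le A^{-2}$, its conditional mean is at most $1$.

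Once $\nu_j=\nu$ has occurred, action $j$ has been paid $1/(4\nu)$. Thus, at all times in the epoch and for all $j$,
\begin{equation}
\label{eq:score}
x(j)\le\eta\sum_s\bar z_s(j)+\xi_e ,
\end{equation}
where the sum is over the steps of the epoch so far.

\subsubsection*{Step 5 (Summing over epochs)}
Consider all the steps of epoch $e$ except the last one performed. Their values $v$ sum to at most $4^e$. Sum~\eqref{eq:onestep} over them, and use Step 3, \eqref{eq:score} and the bounds on $\Psi$. The last step adds at most $1$, since $\ip pz\le1$ and $\bar z\ge0$. For every $j$, the epoch therefore contributes at most
\[
\frac{5\Lambda^2+\xi_e}{\eta}+9\Lambda\eta\,4^e+1\le2^e\Lambda^{3/2}(15+\xi_e)
\]
to the sum in~\eqref{eq:learner}. Let $e^*$ be the last epoch started. By Step 4, the left side of~\eqref{eq:learner} is at most
\[
16\Lambda^{3/2}\,\E\sum_{e\le e^*}2^e\le32\Lambda^{3/2}\,\E\,2^{e^*}.
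\]
If $e^*\ge1$, then $4^{e^*-1}<\sum_sv_s$. So in all cases $2^{e^*}\le2(1+\sum_sv_s)^{1/2}$, and Jensen's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsubsection*{A bound common to all modes}
Fix an agent and a period. Since $\alpha_hp_h\le\sigma$ entrywise, we have $\alpha_hm_j(p_h)\le m_j(\sigma)$. By~\eqref{eq:unbiased}, we also have $\ip{p_h}{\alpha_hz}\le1$, so Lemma~\ref{lem:learner} applies to every copy. From~\eqref{eq:mu},
\begin{equation}
\label{eq:U}
\sum_h\alpha_h^2\sum_jp_h(j)\mu_h(j)z(j)^2\le U:=\sum_j\sigma(j)\bigl(12m_j(\sigma)+4/A\bigr)z(j)^2 .
\end{equation}
Losses are at most $1$, so $\E[U_t^k\mid\F_t]\le12V_t^k+4$, where $V_t^k$ is the exposure under the strategies of period $t$.

By Theorem~\ref{thm:census}(i), the average exposure over $B$ is at most $225\Lambda^3\max\{1,A/b\}$. For $b>A$, this follows by averaging over the subsets of $B$ of size $A$. If $\delta>0$, Theorem~\ref{thm:census}(ii) applies too. Taking the better bound,
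\begin{equation}
\label{eq:avgU}
\frac1b\sum_{k\in B}\E U_t^k\le C\Lambda^3\kappa(b,\delta)\qquad\text{for every $t$.}
\end{equation}
For $\delta=0$, this uses no property of the strategies outside $B$, which justifies the last sentence of the theorem. In every mode, the uniform part of $\sigma$ adds at most $\delta$ to the regret.

\subsubsection*{Part (i)}
With $\alpha=1-\delta$,
\[
T\Rext\le\delta T+\Bigl[\max_j\sum_t\bigl(\ip{p_t}{\alpha z_t}-\alpha\bar\ell_t(j)\bigr)\Bigr]^++\Bigl|\sum_t\ip{p_t}{\alpha\bar\ell_t-\alpha z_t}\Bigr| .
\]
The last sum is a martingale with increments in $[-1,1]$, so its absolute value has mean at most $\sqrt T$. By~\eqref{eq:learner} and~\eqref{eq:U}, the middle term has mean at most $64\Lambda^{3/2}(1+\sum_t\E U_t)^{1/2}$. Average over $B$, using the concavity of the square root and~\eqref{eq:avgU}.

\subsubsection*{Part (ii)}
Stationarity gives $\sigma(h)=\delta/A+\alpha_h$ and $\sum_h\alpha_h\bar\ell(h)=\sum_h\alpha_h\ip{p_h}{\bar\ell}$. Hence
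\[
T\Rsw\le\delta T+\sum_h\max_j\sum_t\bigl(\ip{p_{h,t}}{\alpha_{h,t}\bar\ell_t}-\alpha_{h,t}\bar\ell_t(j)\bigr).
\]
The inner products do not depend on $j$, so replacing $\bar\ell_t$ by $z_t$ in them does not change the expectation. Apply~\eqref{eq:learner} to each copy, then the Cauchy--Schwarz inequality and~\eqref{eq:U}:
\[
T\,\E\Rsw\le\delta T+64\Lambda^{3/2}\sqrt A\,\Bigl(A+\sum_t\E U_t\Bigr)^{1/2}.
\]
For $T\ge A$, averaging over $B$ gives the claim. For $T<A$ it is trivial, because $\Rsw\le1$.

\subsubsection*{Part (iii)}
Take $\delta=\epsilon/3$, $d=\lceil3/\epsilon\rceil$ and $n=\lceil\kappa(1,\delta)\rceil$, and write $\alpha=(1-\delta)/d$. Fix an agent and one run of $M$ steps of copy $h$. For a block of this run, let $Z$ be the input, let $\bar Z$ be its conditional mean at the start of the block, and let $\tilde\ell$ be the block average of $\bar\ell_t$. Then
\[
Z=\alpha\tilde\ell+\frac\alpha{n_h}\sum_t(z_t-\bar\ell_t),
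\]
and the summands are martingale differences. The vectors $p_h$ and $\mu_h\le3/2$ are fixed during the block. By~\eqref{eq:U} and by~\eqref{eq:avgU} with $b=1$,
\[
\E v\le3+\frac2{n_h^2}\sum_t\E U_t\le C\Lambda^3 .
\]
For each $j$, the variables $\bar Z(j)-\alpha\tilde\ell(j)$ are martingale differences across blocks, each confined to an interval of length at most $1$. By the Hoeffding--Azuma maximal inequality, the maximum over $j$ of their sum has mean at most $\sqrt{M\Lambda}$. Also $\E\ip{p_h}{Z}=\E\ip{p_h}{\alpha\tilde\ell}$. Thus~\eqref{eq:learner} gives
\begin{equation}
\label{eq:run}
\alpha\,\E\max_j\sum_{\text{blocks of the run}}\bigl(\ip{p_h}{\tilde\ell}-\tilde\ell(j)\bigr)\le C\Lambda^3\sqrt M .
\end{equation}

We finish with the telescoping argument of~\cite{DDFG24}. Let $L_h=\sum_{t\le T}\ip{p_{h,t}}{\bar\ell_t}$. Let $O_h\in[0,T]$ be the sum, over the blocks of length $n_h$, of $\min_j\sum_{t\in\text{block}}\bar\ell_t(j)$. Since $p_h$ is constant on these blocks, applying any swap to $p_h$ gives total loss at least $O_h$. Therefore
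\[
T\Rsw\le\delta T+\alpha\sum_{h\le d}(L_h-O_h)\le\delta T+\frac Td+\alpha\sum_{h\le d}(L_h-O_{h+1}).
\]
Copy $h$ has $T/(n_hM)$ runs, so~\eqref{eq:run} gives $\alpha\,\E(L_h-O_{h+1})\le CT\Lambda^3/\sqrt M$. With $M=\lceil(3Cd\Lambda^3/\epsilon)^2\rceil$, we obtain $\E\Rsw\le\epsilon$. Finally, $n\le(6/\epsilon)(1+A/K)$ and $\Lambda/\epsilon\ge2$. Hence the horizon $nM^d$ is at most $(1+A/K)(\Lambda/\epsilon)^{C/\epsilon}$, for a larger $C$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:lower}

\subsubsection*{Upper bounds}
Theorem~\ref{thm:upper}(i) with $\delta=\epsilon/2$ gives~\eqref{eq:minimax}, because $\kappa(b,\epsilon/2)\le2\kappa(b,\epsilon)$.

In a homophilic game, agents with equal strategies have $\pi^k(j)=N(j)/K$ and so receive equal inputs. By induction their strategies are always equal, and so are their regrets. The bound for $b=K$ therefore applies to each of them, which gives~\eqref{eq:hom}.

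\subsubsection*{Lower bounds}
We use the standard change of measure for bandits~\cite{ACFS02}. Call action $A$ \emph{safe}. There are $K-b$ \emph{bystanders}, who lose $0$ on the safe action and $1$ on every other action. The remaining $b$ agents are \emph{seekers}, and they share one loss table. On the safe action they lose $1/2-4\epsilon$. On each action $j<A$ they lose a Bernoulli variable, drawn independently for each action and period.

In game $0$, all these Bernoulli variables have mean $1/2$. In game $\theta\in[A-1]$, the mean of action $\theta$ is lowered to $1/2-8\epsilon$. No loss depends on the census.

Suppose that a protocol satisfies~\eqref{eq:goal} at horizon $T$ in all these games. Let $f$ be the fraction of the seekers' choices that are safe. Applied to the set of seekers, \eqref{eq:goal} gives
\[
4\epsilon(1-\E_0f)\le\epsilon,\qquad4\epsilon\,\E_\theta f\le\epsilon .
\]
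So $\E_0f-\E_\theta f\ge1/2$. By Pinsker's inequality, the laws of the pooled observations satisfy $\mathrm{KL}(\Prob_0\|\Prob_\theta)\ge1/2$.

Let $T_\theta$ be the number of periods in which some agent takes action $\theta$. The chain rule gives
\[
\mathrm{KL}(\Prob_0\|\Prob_\theta)=-\tfrac12\ln(1-256\epsilon^2)\,\E_0T_\theta\le256\epsilon^2\,\E_0T_\theta .
\]
Thus $\E_0T_\theta\ge1/(512\epsilon^2)$ for every $\theta$.

Averaging~\eqref{eq:goal} over all sets $B$ gives $\sum_k\E_0\Rext^k\le\epsilon K$. A bystander's expected regret is her expected fraction of unsafe choices. The bystanders therefore make at most $\epsilon KT$ unsafe choices in expectation, and the seekers make at most $bT$. Hence $\sum_\theta\E_0T_\theta\le(b+\epsilon K)T$. Since also $T_\theta\le T$,
\[
T\ge\frac1{512\epsilon^2}\max\Bigl\{1,\frac{A-1}{b+\epsilon K}\Bigr\}\ge\frac{\kappa(b,\epsilon)}{1536\,\epsilon^2}.
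\]
This proves the lower bound in~\eqref{eq:minimax}.

When all $K$ agents are seekers, the games are homophilic. Condition~\eqref{eq:goal} for any $b$ implies the same condition for $b=K$, and $\kappa(K,\epsilon)\ge(1+A/K)/2$. This proves the lower bound in~\eqref{eq:hom}. \qed

\end{document}
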